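\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\setcitestyle{citesep={;},square}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Transformers on Noisy and Task-Level Manifolds:\\ Minimax Rates in Smoothness and Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
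Transformers are often trained on high-dimensional inputs for tasks with few intrinsic degrees of freedom. A model for this is regression on a tube around an unknown $d$-dimensional manifold in $\R^D$, where the target is an $\alpha$-H\"older function of the nearest point on the manifold. For $\alpha\le1$, ReLU attention and noiseless labels, Shen, Havrilla, Lai, Cloninger and Liao proved a squared error of order $D^2n^{-2\alpha/(2\alpha+d)}$. We determine the minimax risk of this model, up to logarithms, jointly in $n$ and $D$, for every smoothness $\alpha>0$ of the function and $\beta\ge2$ of the manifold, with and without label noise. It is attained using transformers of constant depth, with either ReLU or softmax attention. Under the assumptions of Shen et al.\ and for $d\ge2$, the factor $D^2$ drops to $\ln D$, and with noiseless labels an aggregate of logarithmically many transformers has the faster rate $n^{-2\alpha/d}$. The proof rests on a multiscale random sketch of the tangent spaces, which spends many coordinates on coarse scales and few on fine scales.
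\end{abstract}

\section{Introduction}

Transformers \citep{Vaswani17} underlie most current models of language and vision. Their inputs have very large dimension, and a common explanation of their success is that the data, or at least the task, can be described by a few variables. It is natural to ask whether the ambient dimension then matters at all.

Much is known when the data lie exactly on a manifold. Rates governed by the intrinsic dimension were proved for feed-forward networks by \citet{Chen22}, for transformers with ReLU attention by \citet{HL24}, and for softmax transformers by \citet{ShiLiao26}. \citet{LaiSun26} treated targets of higher smoothness on Euclidean domains. \citet{SeoKim26} studied in-context regression of higher order on mixtures of manifolds, with $D$ fixed and input noise that vanishes as $n$ grows. \citet{Hong26} showed that approximation rates of feed-forward networks transfer to transformers.

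Input noise of fixed size calls for a different model. Let $\M\subset\R^D$ be a compact $d$-dimensional manifold, and let $\M(q)$ be the tube around it whose radius is a fraction $q<1$ of the local reach. The target is
\begin{equation}\label{eq:f}
f(x)=g(\pi_\M(x)),\qquad x\in\M(q),
\end{equation}
where $\pi_\M$ is the nearest-point projection, and both $\M$ and $g$ are unknown. \citet{CK21} analyzed \eqref{eq:f} for feed-forward networks and $\alpha$-H\"older $g$ with $\alpha\le1$. \citet{Shen25} obtained the transformer bounds listed in Table~\ref{tab:compare}, and left open the cases of $\alpha>1$ and of softmax attention. \citet{WM26} gave a polynomial-time estimator with rate $n^{-4/(d+4)}$ when $g$ has a Lipschitz differential and at least $d$ components, under rank and sampling conditions, and showed that this exponent is minimax over a related class. In work on score estimation, \citet{Fu26} approximated projections onto smooth manifolds by ReLU networks of polylogarithmic depth. The bounds in these four works all grow polynomially with $D$.

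In this paper we find the dependence on $n$ and $D$ for all smoothness levels. Let $g$ have smoothness $\alpha>0$ and $\M$ have smoothness $\beta\ge2$; positive reach alone gives $\beta=2$. Put
\[
s=\beta-1,\qquad a=\min\{\alpha,1\},\qquad \theta=\max\Big\{0,\,1-\frac d{2s}\Big\}.
\]
Our statistical results are all expressed through the quantity
\begin{equation}\label{eq:C}
\cC(\epsilon)=\epsilon^{-d/\alpha}+\gamma^{-d/s}\min\{D,\gamma^{-2}\}^{\theta},\qquad\gamma=(1-q)\epsilon^{1/a}.
\end{equation}
The first term is the cost of learning $g$, and the second is the cost of learning $\pi_\M$. Neither involves $D$ when $d\ge2s$.

\medskip\noindent{\bf Approximation Theory:} Transformers whose depth depends only on $\alpha$ and $\beta$ approximate $f$ uniformly within $\epsilon$ using $O(\epsilon^{-d/\alpha}+D\gamma^{-d/s})$ heads. With a frozen random embedding, $\tilde O(\cC(\epsilon))$ heads suffice in mean square, for every input distribution (Theorem~\ref{thm:approx}). Here $\tilde O$ hides logarithmic factors.

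\medskip\noindent{\bf Generalization Theory:} The least squares transformer has squared error $\tilde O(\epsilon_n^2)$, where $\cC(\epsilon_n)=n\epsilon_n^2$ (Theorem~\ref{thm:gen}). Without label noise, an aggregate of transformers does better (Theorem~\ref{thm:noiseless}).

\medskip\noindent{\bf Lower Bounds:} For fixed $q\in(0,1)$, both risk bounds and the size bound for uniform approximation are optimal up to logarithms (Theorem~\ref{thm:lower}). In particular, the saturation at $\alpha=1$ that \citet{Shen25} met in their proof affects every estimator, unless the manifold has more regularity than a bound on its reach.

\begin{table}[t]
\centering\small
\caption{Comparison under the assumptions of \citet{Shen25}, for $d\ge2$, small $\epsilon$ and large $n$. Risks are shown up to logarithms, and $q$ is fixed in the last row.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{Shen25} & This paper\\
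\midrule
Attention & ReLU & ReLU or softmax\\
Depth & $O(d+\ln\ln\epsilon^{-1})$ & an absolute constant\\
Heads, uniform error & $D(1-q)^{-2d}\epsilon^{-d/\alpha}$ & $D(1-q)^{-d}\epsilon^{-d/\alpha}$\\
Risk of least squares & $D^2(1-q)^{-2d}n^{-2\alpha/(2\alpha+d)}$ & $(1-q)^{-2\alpha}n^{-2\alpha/(2\alpha+d)}$\\
Best risk, noiseless labels & $D^2n^{-2\alpha/(2\alpha+d)}$ & $n^{-2\alpha/d}$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
Random projections have removed the ambient dimension from other problems, including classification with a margin \citep{AV06} and testing the manifold hypothesis \citep{FMN16}. \citet{IM13} combined them with multiscale approximations of a manifold. In our problem, estimating each tangential coordinate of $x$ directly to accuracy $\gamma$ would take about $\gamma^{-2}$ weights per patch, which spoils the exponent of $n$. We estimate instead the \emph{increments} of the tangent frame between consecutive scales. At the finest scale, where most patches are, the increments have size $\gamma$, so a logarithmic number of sketch coordinates per patch, up to a power, is enough.

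Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}, with supporting proofs in the appendices. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\sigma(u)=\max\{u,0\}$, and $\clip_R$ for truncation to $[-R,R]$.

\subsection{Manifold}

Let $\M\subset\R^D$ be a compact, connected $C^1$ submanifold without boundary, of dimension $1\le d<D$. Let $\Pi_z$ be the orthogonal projector onto the tangent space $T_z\M$.

\begin{definition}[Reach and Tubular Region]
The local reach $\tau(z)$ is the distance from $z\in\M$ to the set of points having more than one nearest point on $\M$. The reach is $\tau_\M=\inf_z\tau(z)$. For $q\in[0,1)$,
\[
\M(q)=\{z+u:\ z\in\M,\ u\perp T_z\M,\ |u|\le q\tau(z)\}.
\]
\end{definition}

The function $\tau$ is $1$-Lipschitz. We use two facts from \citet[Theorems 4.8 and 4.18]{Federer59}; for the first, see also \citet{CK21}.
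\begin{itemize}
\item[(F1)] If $u\perp T_z\M$ and $|u|<\tau(z)$, then $z$ is the unique nearest point to $z+u$ on $\M$.
\item[(F2)] $\tau_\M\ge\tau$ if and only if $\dist(z'-z,T_z\M)\le|z'-z|^2/(2\tau)$ for all $z,z'\in\M$.
\end{itemize}

\begin{definition}[H\"older Norm]
For $b>0$, $k=\lceil b\rceil-1$, and a map $\psi$ from a cube or from $\R^d$ into a Euclidean space,
\[
\|\psi\|_{\cH^b}=\max_{|\nu|\le k}\sup_t|\partial^\nu\psi(t)|+\max_{|\nu|=k}\sup_{t\ne t'}\frac{|\partial^\nu\psi(t)-\partial^\nu\psi(t')|}{|t-t'|^{b-k}},
\]
where $|\nu|$ is the order of the multi-index $\nu$.
\end{definition}

The Taylor polynomial of degree $k$ at $t'$ differs from $\psi(t)$ by at most $C(d,b)\|\psi\|_{\cH^b}|t-t'|^b$. The dimension of the target space plays no role, as one sees by pairing $\psi$ with unit vectors.

\subsection{Transformer Network Class}

We use the architecture of \citet{HL24} and \citet{Shen25}, and also allow softmax.

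\begin{definition}[Transformer Block]
An attention head with matrices $\mathsf Q,\mathsf K,\mathsf V\in\R^{5\times5}$ maps $H\in\R^{5\times\ell}$ to $\mathsf VH\,{\rm act}((\mathsf KH)^\top\mathsf QH)$. Here ${\rm act}$ is either the entrywise ReLU or the columnwise softmax. A block maps $H$ to $H'+{\rm FFN}(H')$, where $H'$ is $H$ plus a sum of heads, and ${\rm FFN}$ is a ReLU network with one hidden layer of width $5$, applied to each column.
\end{definition}

\begin{definition}[Transformer Network Class]
Let $U$ be a $D\times D$ orthogonal matrix, $m\in\mathbb N$ and $\ell=4m$. An input $x$ is embedded as the matrix with columns (tokens)
\begin{equation}\label{eq:H}
H_l=(u_l,w_l,\cI_l,1)^\top,\qquad\cI_l=\Big(\cos\frac{l\pi}{2\ell},\sin\frac{l\pi}{2\ell}\Big),\qquad 1\le l\le\ell,
\end{equation}
where $u_{2i}=(Ux)_i$ for $i\le\min\{D,m\}$, and all other $u_l$ and $w_l$ are zero. The class $\cT_U(m)$ consists of the functions $T$ with $|T|\le\Lambda$ obtained by applying $L_*$ blocks and reading the first entry of the last token. Each block has at most $m$ heads and weights bounded by $(Dm)^{C_*}$.
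\end{definition}

The constant $\Lambda$ comes from the assumptions below, and $L_*,C_*$ are fixed in Theorem~\ref{thm:approx}. The matrix $U$ is never trained, so there are $O(L_*m)$ trainable weights. With ReLU attention, $\cT_U(m)$ is a subclass of the networks of \citet{Shen25}. All results hold for either activation.

\section{Transformer Approximation and Generalization Theory}\label{sec:main}

\subsection{Assumptions}

Fix $\alpha>0$, $\beta\ge2$, $\Lambda\ge1$ and $q\in[0,1)$, and let $I=[-2,2]^d$.

\begin{assumption}[Manifold]\label{as:M}
We have $\tau_\M\ge1/\Lambda$ and $\M(q)\subseteq[0,1]^D$. There are at most $\Lambda$ charts $\Phi:I\to\M$ such that the sets $\Phi([-1,1]^d)$ cover $\M$, and each chart satisfies:
\begin{itemize}
\item[(i)] $\|\Phi-\Phi(0)\|_{\cH^\beta}\le\Lambda$ and $|\Phi(t)-\Phi(t')|\ge|t-t'|/\Lambda$;
\item[(ii)] $\Phi(I)$ contains every point of $\M$ within distance $1/\Lambda$ of $\Phi([-1,1]^d)$.
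\end{itemize}
\end{assumption}

\begin{assumption}[Target function]\label{as:f}
The target is $f=g\circ\pi_\M$, where $\|g\circ\Phi\|_{\cH^\alpha}\le\Lambda$ for every chart.
\end{assumption}

We call such a pair $(\M,g)$ \emph{admissible}. The assumptions of \citet{Shen25} imply admissibility with $\beta=2$ and with $\Lambda$ independent of $D$ and $q$; see Lemma~\ref{lem:atlas}.

Unless stated otherwise, $C,c>0$ depend only on $d,\alpha,\beta,\Lambda$ and may change from line to line. The thresholds $\epsilon_0,h_0,n_0$ may also depend on $q$. \emph{No constant or threshold depends on $D$.}

\subsection{Transformer Approximation Theory}

\begin{theorem}\label{thm:approx}
There are a depth $L_*=O(\alpha+\beta^2)$, with an absolute implied constant, and constants $C_*,C$ and $\epsilon_0\in(0,1)$ such that the following holds for every admissible pair and every $\epsilon\in(0,\epsilon_0]$.
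\begin{itemize}
\item[(a)] If $m\ge C\big(\epsilon^{-d/\alpha}+D(1-q)^{-d/s}\epsilon^{-d/(as)}\big)$, then for every orthogonal $U$ there is $T\in\cT_U(m)$ with $\sup_{\M(q)}|T-f|\le\epsilon$.
\item[(b)] Let $U$ be Haar distributed and $\zeta\in(0,\epsilon]$. If $m\ge C\,\cC(\epsilon)\ln^4(1/\zeta)$, then there is $T_U\in\cT_U(m)$, measurable in $U$, such that
\[
\Pr\big(|T_U(x)-f(x)|>\epsilon\big)\le\zeta\qquad\text{for every }x\in\M(q).
\]
Hence $\E\|T_U-f\|_{L^2(P)}^2\le\epsilon^2+4\Lambda^2\zeta$ for every distribution $P$ on $\M(q)$.
\end{itemize}
\end{theorem}

The factor $D$ in (a) is necessary, by Theorem~\ref{thm:lower}(c). So the ambient dimension cannot be removed through uniform approximation, and our statistical bounds rely on (b).

\subsection{Transformer Generalization Theory}

Let $(x_i,y_i)_{i=1}^n$ be i.i.d., where $x_i$ has an arbitrary distribution $P$ on $\M(q)$ and
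\[
y_i=f(x_i)+\xi_i,\qquad\E[e^{u\xi_i}\mid x_i]\le e^{u^2\varsigma^2/2}\quad\text{for all }u\in\R.
\]
The case $\varsigma=0$ is that of \citet{Shen25}. Draw a Haar distributed $U$ independently of the data; expectations are over both. Let $\epsilon_n$ be the unique solution of $\cC(\epsilon)=n\epsilon^2$. Let $m_n(\epsilon)=\lceil C\,\cC(\epsilon)\ln^4(n^2)\rceil$, with $C$ from Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:gen}
Let $\hat T$ minimize $\sum_i(T(x_i)-y_i)^2$ over $\cT_U(m_n(\epsilon_n))$. For every admissible pair, every $P$ and every $n\ge n_0$,
\[
\E\|\hat T-f\|^2_{L^2(P)}\le C(1+\varsigma^2)\,\epsilon_n^2\,\ln^4(n)\ln(nD).
\]
\end{theorem}

For fixed $q$, solving for $\epsilon_n$ gives, uniformly in $D$,
\begin{equation}\label{eq:rate}
\epsilon_n^2\asymp n^{-\frac{2\alpha}{2\alpha+d}}+\min\Big\{\Big(\frac{D^\theta}n\Big)^{\frac{2as}{2as+d}},\ n^{-\frac{2as}{2as+\max\{d,2s\}}}\Big\}.
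\end{equation}
Three cases are worth recording.
\begin{itemize}
\item Let $\alpha\le1$ and $\beta=2$. If $d\ge2$, then $\epsilon_n^2\le2(1-q)^{-2\alpha}n^{-2\alpha/(2\alpha+d)}$. For curves the rate is $\min\{(\sqrt D/n)^{2\alpha/(2\alpha+1)},n^{-\alpha/(\alpha+1)}\}$.
\item Let $\alpha>1$ and $\beta\ge\alpha+1$. The rate is $n^{-2\alpha/(2\alpha+d)}$ for each fixed $D$, and uniformly in $D$ if $d\ge2\alpha$.
\item Let $\beta<\alpha+1$. For fixed $D$ the rate is $n^{-2s/(2s+d)}$, however smooth $g$ is.
\end{itemize}

On Euclidean domains, noiseless labels allow faster rates \citep{KK13}. To obtain them here we combine predictors at dyadic accuracies, in the spirit of the hierarchical aggregation of \citet{DG22}. Put $\delta_j=2^{-j}\epsilon_0$, and let $K\ge0$ be the first index with $\cC(\delta_K)\ge n$ or $\delta_K^2\le1/n$. Let $\hat T_j$ minimize $\max_i|T(x_i)-y_i|$ over $\cT_U(m_n(\delta_j))$. Define
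\[
\hat f=\hat T_0+\sum_{j=1}^K\clip_{9\delta_j}(\hat T_j-\hat T_{j-1}),\qquad
\mathcal R_n=\sup_{0<\epsilon\le1}\epsilon^2\min\Big\{1,\frac{\cC(\epsilon)}n\Big\}.
\]

\begin{theorem}\label{thm:noiseless}
Suppose $y_i=f(x_i)$. For every admissible pair, every $P$ and every $n\ge n_0$,
\[
\E\|\hat f-f\|^2_{L^2(P)}\le C\,\mathcal R_n\ln^5(n)\ln(nD),
\]
where $C$ may also depend on $q$. If $\alpha\le1$, $\beta=2$ and $d\ge2$, then $\mathcal R_n\asymp n^{-2\alpha/d}$.
\end{theorem}

The minimizers in both theorems exist and can be chosen measurably, because the parameter sets are compact and the losses are continuous.

\subsection{Lower Bounds}

Let $\mathfrak M_n$ be the infimum, over all possibly randomized estimators $\tilde f$, of $\sup\E\|\tilde f-f\|_{L^2(P)}^2$. The supremum is over admissible pairs and distributions $P$ on $\M(q)$.

\begin{theorem}\label{thm:lower}
Let $q\in(0,1)$, $\Lambda\ge\Lambda_0(d,\alpha,\beta)$, $D>d$ and $n\ge n_0$. The following hold with $c>0$ depending also on $q$, and in (a) on $\varsigma$.
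\begin{itemize}
\item[(a)] With independent $N(0,\varsigma^2)$ label noise and $\varsigma>0$, we have $\mathfrak M_n\ge c\,\epsilon_n^2$.
\item[(b)] With noiseless labels, $\mathfrak M_n\ge c\,\mathcal R_n$.
\item[(c)] Let $\epsilon\in(0,1]$. If a class $\cT_U(m)$ approximates every admissible target within $c\epsilon$, uniformly on its tube, then $m\ln(Dm/\epsilon)\ge c\big(\epsilon^{-d/\alpha}+D\epsilon^{-d/(as)}\big)$.
\end{itemize}
\end{theorem}

\section{Proof of Main Results}\label{sec:proofs}

Write $\rho=1-q$ and $r=\lceil s\rceil-1$. Let $\cQ_j$ be the family of closed dyadic cubes of side $2^{-j}$ that tile $I$, and let $t_Q$ be the center of $Q$.

\subsection{Basic Operations via Transformer}

A \emph{circuit} is an acyclic network whose gates compute an affine function of any number of arguments, the ReLU of one argument, or the product of two arguments. Its size is the total number of inputs, gates and wires. Its depth is the largest number of gates on a path. Minima of two numbers, $\ell^1$ norms and the ramp
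\[
\chi(u)=\min\{1,\sigma(2-u)\}
\]
have circuits of absolute constant depth. Note that $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. A circuit stores a polynomial on $\R^d$ through its monomial coefficients, and evaluates one of degree $k$ in depth $O(k+1)$. The next three lemmas are proved in Appendix~\ref{app:ops}.

\begin{lemma}[Simulation]\label{lem:sim}
Fix $L$ and $C'$. Consider a circuit of depth at most $L$, size at most $m/4$ and coefficients bounded by $(Dm)^{C'}$, which computes $F(x)$ from an initial segment of the coordinates of $Ux$. If $L_*\ge3L+1$ and $C_*$ is large enough in terms of $L$ and $C'$, then some $T\in\cT_U(m)$ satisfies $|T-\clip_\Lambda F|\le(Dm)^{-C'}$ on $[0,1]^D$. Its weights depend continuously on the coefficients of the circuit.
\end{lemma}

The next lemma produces an exact partition of unity without division. Division is the source of the term $\ln\ln\epsilon^{-1}$ in the depth bound of \citet{Shen25}.

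\begin{lemma}[Selection]\label{lem:select}
Let $\Gamma\subset\mathbb Z^d$ be finite and $W\in\mathbb N$. There is a circuit of absolute constant depth and size $O(\#\Gamma+W^{2d})$ with the following property. Given scores $b_k\ge0$, $k\in\Gamma$, whose support has $\ell^\infty$ diameter less than $W$, it returns weights with $0\le w_k\le b_k$ and $\sum_kw_k=\min\{1,\sum_kb_k\}$.
\end{lemma}

\begin{lemma}[Lookup]\label{lem:lookup}
Let $h=2^{-J}$. There is a circuit of absolute constant depth, size $Ch^{-d}$ and coefficients at most $C/h$ with the following property. Given $\hat t\in I$ and polynomials $(p_Q)_{Q\in\cQ_J}$ of degree at most $\max\{\alpha,\beta\}$ with values in $\R$ or $\R^d$, it returns a convex combination of those $p_Q$ with $|t_Q-\hat t|\le2dh$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:approx}}

The projection of $x$ is a zero of a vector field on a chart. We first compute a piecewise polynomial approximation of this field, and then find its zero and evaluate $g$ there.

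\medskip\noindent$\bullet$ {\bf Approximating the Tangential Residual}

\noindent For $x\in\M(q)$ and a chart $\Phi$, let
\[
V(t)=\nabla\Phi(t)^\top(x-\Phi(t))\in\R^d,
\]
where $\nabla\Phi$ is the $D\times d$ Jacobian. Let $h=2^{-J}$ with $J\ge1$. A \emph{table for $x$} consists of a number $\mathsf d_Q$ and a polynomial $p_Q:\R^d\to\R^d$ of degree at most $r$, for each chart and each $Q\in\cQ_J$, such that
\begin{equation}\label{eq:table}
\big|\mathsf d_Q-|x-\Phi(t_Q)|^2\big|\le C_0h,\qquad|p_Q(t)-V(t)|\le C_0(h+|t-t_Q|)^s\quad(t\in I).
\end{equation}

\begin{proposition}\label{prop:table}
For a suitable $C_0=C_0(d,\beta,\Lambda)$, there are circuits of absolute constant depth, with coefficients bounded by $(D/h)^C$, that read an initial segment of $Ux$ and have the following properties.
\begin{itemize}
\item[(a)] For every $U$, a circuit of size $CDh^{-d}$ returns a table for every $x\in\M(q)$.
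\item[(b)] Let $U$ be Haar distributed and $\zeta\in(0,1)$. A circuit of size
\[
C\ln^4\big(1/(h\zeta)\big)\,h^{-d}\min\{D,h^{-2s}\}^\theta,
\]
with coefficients continuous in $U$, returns a table for each fixed $x\in\M(q)$ with probability at least $1-\zeta$.
\end{itemize}
\end{proposition}

\noindent$\bullet$ {\bf Recovering the Target from a Table}

\begin{proposition}\label{prop:decode}
Let $h\le h_0$ and $h'\le1$ be powers of two. There is a circuit of depth $O(\alpha+\beta^2)$, size $C(h^{-d}+h'^{-d})$ and coefficients bounded by $(hh')^{-C}$ which maps every table for any $x\in\M(q)$ to a number within $C\big((h^s/\rho)^a+h'^\alpha\big)$ of $f(x)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\medskip\noindent$\bullet$ {\bf Combining the Bounds}

\noindent Choose the largest powers of two with $h^s\le c\gamma$ and $h'^\alpha\le c\epsilon$, where $\gamma=\rho\epsilon^{1/a}$ and $c$ makes the error in Proposition~\ref{prop:decode} at most $\epsilon/2$. Take $\epsilon_0\le\rho/3$ small enough that $h\le h_0$. Then $\ln(1/(h\zeta))\le C\ln(1/\zeta)$ for $\zeta\le\epsilon$.

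Compose the circuits of the two propositions. The size is at most $C(\epsilon^{-d/\alpha}+D\gamma^{-d/s})$ in case (a), and at most $C\,\cC(\epsilon)\ln^4(1/\zeta)$ in case (b). Under the hypotheses on $m$, this is at most $m/4$, and $1/h$, $1/h'$ and $2/\epsilon$ are at most $m^C$. Lemma~\ref{lem:sim} gives a transformer within $\epsilon/2$ of the clipped output. Since $|f|\le\Lambda$, clipping does not increase the error. This proves (a) and the first claim of (b). The second claim follows from Fubini's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

For $\epsilon\le1$ we have $1\le\cC(\epsilon)\le\epsilon^{-d/\alpha}+\gamma^{-\max\{2,d/s\}}$. Hence $n^{-1/2}\le\epsilon_n\le\epsilon_0$ for $n\ge n_0$, with $n_0$ independent of $D$. Let $m=m_n(\epsilon_n)$, and condition on $U$. For $T\in\cT_U(m)$ write $\Delta=T-f$ and
\[
Z(T)=\frac1n\sum_i\big(\Delta(x_i)^2-2\xi_i\Delta(x_i)\big),\qquad G(T)=\tfrac14\|\Delta\|_{L^2(P)}^2-Z(T).
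\]
The estimator $\hat T$ minimizes $Z$. Put $\lambda=1/(4\varsigma^2+2\Lambda^2)$. Using the noise assumption, $|\Delta|\le2\Lambda$, and $e^{-u}\le1-u/2$ on $[0,1]$, we get
\[
\E e^{-\lambda(\Delta(x_1)^2-2\xi_1\Delta(x_1))}\le\E e^{-\lambda\Delta(x_1)^2/2}\le\exp\big(-\tfrac\lambda4\|\Delta\|^2_{L^2(P)}\big).
\]
Thus $\E e^{n\lambda G(T)}\le1$ for each fixed $T$.

Let $\mathcal N$ be the $1/n$-net of Lemma~\ref{lem:cover}, so that $\ln\#\mathcal N\le Cm\ln(nD)$. By Jensen's inequality, $\E\max_{\mathcal N}G\le\ln(\#\mathcal N)/(n\lambda)$. Replacing $\hat T$ by its nearest net element changes $G$ by at most $(5\Lambda+\frac2n\sum_i|\xi_i|)/n$. Also $\E Z(\hat T)\le\E Z(T_U)=\|T_U-f\|_{L^2(P)}^2$, where $T_U$ comes from Theorem~\ref{thm:approx}(b) with $\epsilon=\epsilon_n$ and $\zeta=n^{-2}$. Averaging over $U$ gives
\[
\tfrac14\E\|\hat T-f\|^2_{L^2(P)}\le\epsilon_n^2+\frac{4\Lambda^2}{n^2}+C(1+\varsigma^2)\frac{m\ln(nD)}n.
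\]
Since $m\le Cn\epsilon_n^2\ln^4n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:noiseless}}

For $n\ge n_0$ we have $K\le C\ln n$ and $\delta_K\ge n^{-2}$. Also $\delta_K^2\le\mathcal R_n$, by the definition of $K$ and because $\mathcal R_n\ge1/n$.

Fix $j\le K$. By Theorem~\ref{thm:approx}(b) with $\zeta=n^{-2}$, all training residuals of $\hat T_j$ are at most $\delta_j$ with probability at least $1-1/n$. Let $\mathcal N_j$ be a $\delta_j$-net of its class. On that event, the net element nearest to $\hat T_j$ has all residuals at most $2\delta_j$. Given $U$, the probability that some $T\in\mathcal N_j$ with $P(|T-f|>2\delta_j)>u$ has all residuals at most $2\delta_j$ is at most $\#\mathcal N_j\,e^{-nu}$. Integrating over $u$ and using Lemma~\ref{lem:cover}, we obtain, for an independent $x\sim P$,
\[
p_j:=\Pr\big(|\hat T_j(x)-f(x)|>3\delta_j\big)\le\frac{2+\ln\#\mathcal N_j}n\le C\,\frac{\cC(\delta_j)}n\ln^4(n)\ln(nD).
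\]
Since also $p_j\le1$, we have $\delta_j^2p_j\le C\mathcal R_n\ln^4(n)\ln(nD)$.

Now let $j$ be the first index with $|\hat T_j(x)-f(x)|>3\delta_j$. For $1\le i<j$ we have $|\hat T_i(x)-\hat T_{i-1}(x)|\le9\delta_i$, so these terms are not clipped and they telescope. If $j\ge1$, then
\[
|\hat f(x)-f(x)|\le3\delta_{j-1}+\sum_{i\ge j}9\delta_i=24\delta_j.
\]
If $j=0$, the error is at most $2\Lambda+9\delta_0\le C\delta_0$, with $C$ depending on $q$. If no such index exists, the error is at most $3\delta_K$. The risk is therefore at most $9\delta_K^2+C\sum_{j\le K}\delta_j^2p_j$, which gives the bound.

In the last case of the theorem, $\cC(\epsilon)\asymp\epsilon^{-d/\alpha}$ with $d/\alpha\ge2$. The supremum defining $\mathcal R_n$ is then attained, up to constants, at $\epsilon=n^{-\alpha/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard instances tilt many small flat patches of a manifold, each in many normal directions at once. They are constructed in Appendix~\ref{app:props}.

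\begin{proposition}\label{prop:hard}
Let $q\in(0,1)$, $\Lambda\ge\Lambda_0(d,\alpha,\beta)$ and $\epsilon\in(0,1]$. The following hold with $c$ depending also on $q$.
\begin{itemize}
\item[(a)] There is $N\ge c\,\cC(\epsilon)$ with the following property. For every $\Delta\in(0,c\epsilon]$ there are admissible pairs indexed by $\omega\in\{\pm1\}^N$, distinct points $X_0,\dots,X_N$ lying in all their tubes, and numbers $Y_i$, such that $f_\omega(X_0)=Y_0$ and $f_\omega(X_i)=Y_i+\omega_i\Delta$ for $i\ge1$.
\item[(b)] There are at least $\exp\big(c(\epsilon^{-d/\alpha}+D\epsilon^{-d/(as)})\big)$ admissible targets, any two of which differ by at least $c\epsilon$ at a point common to their tubes.
\end{itemize}
\end{proposition}

We use Assouad's method \citep[Section 2.7]{Tsybakov09}. Let $P$ be supported on the points $X_i$. Suppose that the laws of the sample under $\omega$ and $\omega'$ have total variation distance at most $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Every real $y$ satisfies $(y-Y_i-\Delta)^2+(y-Y_i+\Delta)^2\ge2\Delta^2$. Averaging the risk over $\omega$, and pairing the sign vectors that differ in coordinate $i$, gives
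\begin{equation}\label{eq:assouad}
\mathfrak M_n\ge\frac{\Delta^2}2\sum_{i=1}^NP(\{X_i\}).
\end{equation}

For (a), take $\epsilon=\epsilon_n$ and let $P$ be uniform on $X_1,\dots,X_N$. The Kullback--Leibler divergence between neighboring laws is $2n\Delta^2/(\varsigma^2N)$, and $N\ge cn\epsilon_n^2$. It is at most $1/2$ when $\Delta$ is a small constant multiple of $\epsilon_n$. Pinsker's inequality and \eqref{eq:assouad} give the claim.

For (b), take any $\epsilon\le1$ and $\Delta=c\epsilon$. Give mass $\min\{1/N,1/(2n)\}$ to each of $X_1,\dots,X_N$, and the remaining mass to $X_0$. Flipping $\omega_i$ changes the sample only if $X_i$ is drawn, which has probability at most $1/2$. So \eqref{eq:assouad} gives $\mathfrak M_n\ge c\epsilon^2\min\{1,\cC(\epsilon)/n\}$. Now take the supremum over $\epsilon$.

For (c), approximate each target in Proposition~\ref{prop:hard}(b) within a quarter of the separation. The approximants are $c\epsilon/2$-separated in the uniform norm on $[0,1]^D$. By Lemma~\ref{lem:cover}, the logarithm of their number is at most $Cm\ln(Dm/\epsilon)$, with $C$ depending also on $q$. \qed

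\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined the minimax risk of the model \eqref{eq:f} up to logarithms, and attained it with transformers of constant depth. When $d\ge2(\beta-1)$, input noise comparable to the reach, in any normal direction, costs at most a factor $\ln D$. When $d<2(\beta-1)$, its cost is given by \eqref{eq:rate}.

Several questions remain. We have not optimized the logarithms or tracked the dependence of the constants on $d$, and we do not claim that the powers of $1-q$ are sharp. The lower bounds use worst-case input distributions, and distributions that fill the tube, as in \citet{WM26}, may allow better rates. Finally, our estimators are global minimizers whose sizes depend on the model parameters. We do not know whether an efficient or adaptive procedure has the same dependence on $D$.

\appendix

\section{Implementing Basic Operations by Transformers}\label{app:ops}

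\subsection{An Interaction Lemma for Both Activations}

For ReLU attention, the next lemma is a variant of the Interaction Lemma of \citet{HL24}. For softmax it obtains a product by linearizing the softmax, a device also used by \citet{Giannou23}.

\begin{lemma}[Interaction]\label{lem:inter}
Let $B\ge2$, $\delta\in(0,1)$, $2\le i\le\ell$, $1\le j\le\ell$ and $e\in\{e_1,e_2\}$. Let $\phi,\psi$ be linear forms on $\R^5$ with coefficients bounded by $B$. There are at most four heads, with weights bounded by $(\ell B/\delta)^{O(1)}$, with the following property. For every $H$ of the form \eqref{eq:H} with arbitrary $u_l,w_l\in[-B,B]$, their sum at token $l$ is a multiple of $e$ within $\delta$ of
\[
\mathbf 1_{\{l=j\}}\,\phi(H_j)\,\psi(H_i-H_{i-1})\,e.
\]
\end{lemma}

\begin{proof}
Any bilinear form in the query token $H_l$ and the key token $H_{l'}$ is the score of a head, and the constant row supplies affine terms. Put $A=5B^2$, so that $|\phi(H_l)|,|\psi(H_l)|\le A$. For $l\ne l'$,
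\begin{equation}\label{eq:gap}
1-\ip{\cI_l}{\cI_{l'}}\ge1-\cos\frac\pi{2\ell}\ge\frac1{2\ell^2}.
\end{equation}

For ReLU attention, use two heads with values $\pm\psi(H_{l'})e$ and scores
\[
\pm\phi(H_l)-2A\ell^2\big(2-\ip{\cI_l}{\cI_j}-\ip{\cI_{l'}}{\cI_i}\big).
\]
By \eqref{eq:gap}, the scores are nonpositive unless $(l,l')=(j,i)$. The two heads therefore sum to $\mathbf 1_{\{l=j\}}\phi(H_j)\psi(H_i)e$. Two more heads subtract the same expression with $i-1$ in place of $i$.

For softmax, define the linear form
\begin{equation}\label{eq:iota}
\iota(H_{l'})=\frac{\ip{\cI_{l'}}{\cI_i-\cI_{i-1}}}{1-\ip{\cI_i}{\cI_{i-1}}}.
\end{equation}
It equals $1$ at $l'=i$ and $-1$ at $l'=i-1$, and it is bounded by $4\ell^2$. With $\mu=\delta/(4A^4)$, use two heads with values $\pm\mu^{-1}\psi(H_{l'})e$ and scores
\[
\lambda\ip{\cI_{l'}}{\cI_i+\cI_{i-1}}+\lambda^2\big(1-\ip{\cI_l}{\cI_j}\big)\ip{\cI_{l'}}{\cI_1}\pm\mu\,\phi(H_l)\,\iota(H_{l'}).
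\]
If $l=j$, the second term vanishes. The first term takes the same value at $l'=i$ and $l'=i-1$, and is smaller by at least $\lambda/(2\ell^2)$ elsewhere. So the attention mass outside $\{i-1,i\}$ is at most $\ell\exp(8A\ell^2-\lambda/(2\ell^2))$. If $l\ne j$, the mass outside $\{1\}$ is at most $\ell\exp(8A\ell^2+4\lambda-\lambda^2/(4\ell^4))$.

Choose $\lambda=(\ell B/\delta)^{O(1)}$ so that both masses are at most $\mu\delta/(8A)$. Discarding them and renormalizing changes the total output by at most $\delta/2$. After this change the two heads cancel for $l\ne j$, and for $l=j$ they sum to
\[
\mu^{-1}\tanh(\mu\phi(H_j))\,\psi(H_i-H_{i-1})\,e.
\]
Since $|\tanh u-u|\le|u|^3$, this is within $2\mu^2A^4\le\delta/2$ of the required value.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}

Assign to each gate its own even token beyond $2m$, with the output gate at token $\ell$. Suppose first that the operations of Lemma~\ref{lem:inter} are exact. Odd tokens keep $u=w=0$, so the choice $\psi(H_l)=u_l$ reads the value stored in any even token $i$. Taking $\phi$ constant adds a multiple of $u_i$ to $u_j$ or to $w_j$. Taking $\phi(H_l)=w_l$ adds $w_ju_i$ to $u_j$. Taking $\psi=\iota/2$ from \eqref{eq:iota}, with $\phi$ constant, adds a constant.

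Process the gates level by level, with three blocks per level.
\begin{enumerate}
\item The heads of the first block write the affine gates into their $u$ entries, and copy the argument of each ReLU gate into its $w$ entry. The FFN adds $(\sigma(w),\sigma(-w)-\sigma(w))$ to $(u,w)$. This evaluates the ReLU gates and resets $w$ to zero.
\item The second block copies the first argument of each product gate into its $w$ entry.
\item The third block adds the product to the $u$ entry, and its FFN resets $w$ to zero.
\end{enumerate}
A final block adds $\sigma(-u-\Lambda)-\sigma(u-\Lambda)$ to $u$, which clips the output for every input. Any further blocks have zero weights. Each block uses at most four heads per wire or gate, hence at most $m$ heads.

It remains to control the errors. The embedded inputs are bounded by $\sqrt D$ and the depth is fixed. So there is $B=(Dm)^{O(1)}$ such that all exact entries, and all coefficients of the forms used, are at most $B-1$. Here and below the implied constants depend on $L$ and $C'$. The last three rows never change. On matrices \eqref{eq:H} with entries at most $B$, each exact block is $(Dm)^{O(1)}$-Lipschitz in the maximum norm, and the actual block differs from it by $O(m\delta)$. By induction over the blocks, a suitable $\delta=(Dm)^{-O(1)}$ keeps all entries within $(Dm)^{-C'}$ of the exact ones, and thus below $B$. The weights are bounded by $(Dm)^{O(1)}$, and are continuous in the coefficients once $B$ and $\delta$ are fixed. \qed

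\subsection{Proof of Lemma~\ref{lem:select}}

Number the residue classes of $\mathbb Z^d$ modulo $W$ by $i=1,\dots,W^d$, and let $i(k)$ be the class of $k$. Compute
\[
\bar b_i=\sum_{i(k)=i}b_k,\qquad\bar w_i=\min\Big\{1,\sum_{i'\le i}\bar b_{i'}\Big\}-\min\Big\{1,\sum_{i'<i}\bar b_{i'}\Big\},\qquad w_k=\min\{b_k,\bar w_{i(k)}\}.
\]
Then $0\le\bar w_i\le\bar b_i$, and $\sum_i\bar w_i=\min\{1,\sum_kb_k\}$ by telescoping. Each class contains at most one point of the support, so $\sum_{i(k)=i}w_k=\bar w_i$. The partial sums use $O(W^{2d})$ wires, and the remaining operations use $O(\#\Gamma+W^d)$. \qed

\subsection{Proof of Lemma~\ref{lem:lookup}}

Let $b_Q=\chi(\|\hat t-t_Q\|_1/(dh))$. A cube containing $\hat t$ has score $1$, and a positive score implies $|\hat t-t_Q|<2dh$. Index the cubes by their positions in the grid, apply Lemma~\ref{lem:select} with $W=4d$, and return $\sum_Qw_Qp_Q$. \qed

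\section{Proof of Propositions~\ref{prop:table}, \ref{prop:decode} and \ref{prop:hard}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:table}}

The connected set $\M$ is covered by at most $\Lambda$ compact sets of diameter at most $C$, so $\diam\M\le C$. Fix $z_0\in\M$ and put $\bar x=x-z_0$. By Lemma~\ref{lem:geom}(a), $|\bar x|\le C$. For each chart, let $\psi_0=\Phi-z_0$ and $\psi_i=\partial_i\Phi$ for $1\le i\le d$. These maps and the functions $\ip{\psi_0}{\psi_i}$ have $\cH^s$ norm at most $C$, and
\begin{equation}\label{eq:expand}
V_i(t)=\ip{\bar x}{\psi_i(t)}-\ip{\psi_0(t)}{\psi_i(t)},\qquad|x-\Phi(t)|^2=|\bar x|^2-2\ip{\bar x}{\psi_0(t)}+|\psi_0(t)|^2.
\end{equation}

For (a), let $p_Q$ be the Taylor polynomial of $V$ of degree $r$ at $t_Q$, and let $\mathsf d_Q$ be the exact squared distance. Each of the $Ch^{-d}$ outputs is an affine function of $Ux$ and of the single number $|U\bar x|^2$. This gives the stated size. We now prove (b).

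\medskip\noindent$\bullet$ {\bf Increments between scales.}
Let $\psi$ be one of $\psi_0,\dots,\psi_d$. For $S\in\cQ_j$, let $\psi_S$ be its Taylor polynomial of degree $r$ at $t_S$. Let $S^-$ be the parent cube of $S$, with $\psi_{S^-}=0$ when $j=0$. Write
\[
\psi_S(t)-\psi_{S^-}(t)=\sum_{|\nu|\le r}c_{S,\nu}\,\big(2^j(t-t_S)\big)^\nu,\qquad c_{S,\nu}\in\R^D.
\]
The left side has norm at most $C2^{-js}$ on $S$. Pairing with unit vectors and using the equivalence of norms on scalar polynomials of degree at most $r$, we get
\begin{equation}\label{eq:coef}
|c_{S,\nu}|\le C2^{-js}.
\end{equation}

\noindent$\bullet$ {\bf Sketching the increments.}
For $k\le D$ put $\ip yz_k=\frac Dk\sum_{i\le k}(Uy)_i(Uz)_i$. This equals $\ip yz$ if $k=D$. By \citet[Lemma 2.2]{DG03}, for a unit vector $y$ and $\eta\in(0,1)$ we have $\Pr(|\ip yy_k-1|>\eta)\le2e^{-k\eta^2/12}$. Polarization gives
\begin{equation}\label{eq:JL}
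\Pr\big(|\ip yz_k-\ip yz|>\eta|y||z|\big)\le4e^{-k\eta^2/12}.
\end{equation}
Let $N\le Ch^{-d}$ be one more than the number of vectors $c_{S,\nu}$, over all charts, all $\psi$ and all $j\le J$. Set
\[
\eta_j=\frac{2^{-(J-j)s}}{J+1},\qquad k_j=\min\big\{D,\lceil12\eta_j^{-2}\ln(4N/\zeta)\rceil\big\}.
\]
Fix $x$. By \eqref{eq:coef}, \eqref{eq:JL} and a union bound, with probability at least $1-\zeta$ we have
\begin{equation}\label{eq:good}
\big|\ip{\bar x}{\bar x}_{k_0}-|\bar x|^2\big|\le Ch^s,\qquad\big|\ip{\bar x}{c_{S,\nu}}_{k_j}-\ip{\bar x}{c_{S,\nu}}\big|\le\frac{Ch^s}{J+1}\quad(S\in\cQ_j)
\end{equation}
for all these vectors at once. For $Q\in\cQ_J$, with ancestors $S_j\in\cQ_j$ and $S_J=Q$, define
\[
\pi_Q^\psi(t)=\sum_{j=0}^J\sum_{|\nu|\le r}\ip{\bar x}{c_{S_j,\nu}}_{k_j}\big(2^j(t-t_{S_j})\big)^\nu.
\]
With exact inner products this sum would telescope to $\ip{\bar x}{\psi_Q(t)}$. Since $2^j|t-t_{S_j}|\le\sqrt d+|t-t_Q|/h$, the bounds \eqref{eq:good} and Taylor's theorem give, for $t\in I$,
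\[
|\pi_Q^\psi(t)-\ip{\bar x}{\psi(t)}|\le Ch^s\big(1+|t-t_Q|/h\big)^r+C|t-t_Q|^s\le C(h+|t-t_Q|)^s.
\]
Let the $i$th component of $p_Q$ be $\pi_Q^{\psi_i}$ minus the Taylor polynomial of degree $r$ of $\ip{\psi_0}{\psi_i}$ at $t_Q$. Let
\[
\mathsf d_Q=\ip{\bar x}{\bar x}_{k_0}-2\pi_Q^{\psi_0}(t_Q)+|\psi_0(t_Q)|^2.
\]
By \eqref{eq:expand} and $s\ge1$, these satisfy \eqref{eq:table}.

\medskip\noindent$\bullet$ {\bf Counting wires.}
The circuit reads $k_0=\max_jk_j$ coordinates of $Ux$ and subtracts those of $Uz_0$. It computes $\ip{\bar x}{\bar x}_{k_0}$ with $k_0$ products. Each number $\ip{\bar x}{c_{S,\nu}}_{k_j}$ is one affine gate with $k_j$ wires, and each output is an affine function of $C(J+1)$ of the numbers computed so far. The depth is an absolute constant, the coefficients are at most $(D/h)^C$, and the size is at most
\[
C\sum_{j=0}^J2^{jd}k_j+C(J+1)h^{-d}.
\]
Put $\lambda=\ln(1/(h\zeta))$, $D_*=\min\{D,h^{-2s}\}$ and $u_j=4^{(J-j)s}\in[1,h^{-2s}]$. Then $J+1\le C\lambda$, and
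\[
2^{jd}k_j\le C\lambda^3h^{-d}\,u_j^{-d/(2s)}\min\{D_*,u_j\}\le C\lambda^3h^{-d}D_*^\theta.
\]
The last step uses $\min\{D_*,u_j\}\le D_*^\theta u_j^{1-\theta}$ and $1-\theta\le d/(2s)$. Summing over $j$ proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:decode}}

Fix $x\in\M(q)$ and a table for $x$, and let $v=\pi_\M(x)$. We decrease $h_0\le\rho^2/2$ finitely many times below, in terms of $d,\beta,\Lambda,q$ only.

The range of $\nabla\Phi(t)$ is $T_{\Phi(t)}\M$, and its singular values are at least $1/\Lambda$. Lemma~\ref{lem:geom}(b) therefore gives
\begin{equation}\label{eq:V1}
|\Phi(t)-v|\le2\Lambda|V(t)|/\rho\qquad\text{whenever }|x-\Phi(t)|\le\tau(\Phi(t)).
\end{equation}
If $v=\Phi(t^*)$, then $V(t^*)=0$. Since $V$ is $C$-Lipschitz, \eqref{eq:V1} and Lemma~\ref{lem:geom}(c) imply
\begin{equation}\label{eq:V2}
c\rho|t-t^*|\le|V(t)|\le C|t-t^*|\qquad\text{for }t\in I\text{ with }|t-t^*|\le c\rho.
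\end{equation}

\noindent$\bullet$ {\bf Locating the projection.}
Following \citet{CK21}, we test both the tangential residual and the distance to a center. For each chart and each $Q\in\cQ_J$ contained in $[-1,1]^d$, put $z_Q=\Phi(t_Q)$ and
\[
b_Q=2\min\Big\{\chi\Big(\frac{\|p_Q(t_Q)\|_1}{C_1h}\Big),\ \chi\Big(3+\frac{\mathsf d_Q-\tau(z_Q)^2}{C_0h}\Big)\Big\}.
\]
For some chart and some such $Q$ we have $v\in\Phi(Q)$. For this cube, \eqref{eq:table} and \eqref{eq:V2} give $\|p_Q(t_Q)\|_1\le C_1h$ for a suitable constant $C_1$. For small $h$, Lemma~\ref{lem:geom}(c) gives $\mathsf d_Q\le\tau(z_Q)^2-2C_0h$. Hence $b_Q=2$.

Conversely, suppose $b_Q>0$ in any chart. Then \eqref{eq:table} gives $|x-z_Q|<\tau(z_Q)$ and $|V(t_Q)|\le Ch$. By \eqref{eq:V1}, $|z_Q-v|\le Ch/\rho\le1/\Lambda$. By Assumption~\ref{as:M}, $v=\Phi(t^*)$ for a unique $t^*\in I$, and
\[
|t_Q-t^*|\le R_0:=C_2h/\rho
\]
for a constant $C_2\ge1$.

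Give each chart the score $\sigma(\sum_Qb_Q-1)$, and call it \emph{active} if this is positive. Some chart has score at least $1$. Index the charts by consecutive lattice points on a line. Lemma~\ref{lem:select}, with $W$ the number of charts, gives weights $w_\Phi\ge0$ that sum to one and vanish on inactive charts. The circuit will return $\sum_\Phi w_\Phi y_\Phi$, so it suffices to compute an accurate $y_\Phi$ on each active chart.

On an active chart, apply Lemma~\ref{lem:select} to $(b_Q)$ with $W=\lceil C/\rho\rceil$. The weights sum to one, so $\hat t=\sum_Qw_Qt_Q$ satisfies $|\hat t-t^*|\le R_0$. The size is at most $Ch^{-d}$, because $h\le\rho^2$. Note that $t^*$ is within $R_0$ of $[-1,1]^d$. For small $h$, the ball of radius $(1+2\sqrt d)R_0$ about $t^*$ therefore lies in $I$, and \eqref{eq:V2} holds on it.

\medskip\noindent$\bullet$ {\bf Refining the location.}
Our goal is
\begin{equation}\label{eq:goal}
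|\hat t-t^*|\le Ch^s/\rho.
\end{equation}
If $s=1$, this already holds. Let $s>1$, and suppose $|\hat t-t^*|\le R$ for a known $R$ with $h\le R\le R_0\le1$. Apply Lemma~\ref{lem:lookup} at $\hat t$. By \eqref{eq:table}, the resulting polynomial $p$ satisfies
\begin{equation}\label{eq:p}
|p(t)-V(t)|\le CR^s\qquad\text{for }|t-t^*|\le(1+2\sqrt d)R.
\end{equation}

We search for a zero of $p$ on successively finer grids. Suppose $|t'-t^*|\le R'$ for a known $R'\le R$. Put $\lambda=\max\{R'h,R^s\}\le R$ and
\[
t_k=t'+\lambda k,\qquad k\in\mathbb Z^d,\quad\|k\|_\infty\le\lceil R'/\lambda\rceil.
\]
There are at most $Ch^{-d}$ such points, and \eqref{eq:p} applies to all of them. One of them is within $\sqrt d\lambda$ of $t^*$, and by \eqref{eq:V2} and \eqref{eq:p} it satisfies $\|p(t_k)\|_1\le C_3\lambda$. Give $t_k$ the score $\chi(\|p(t_k)\|_1/(C_3\lambda))$. Then some score equals $1$. A positive score implies $|V(t_k)|\le C\lambda$, and so $|t_k-t^*|\le C_4\lambda/\rho$ with $C_4\ge1$.

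Lemma~\ref{lem:select} with $W=\lceil C/\rho\rceil$ now gives a convex combination of these points. For small $h$, its distance to $t^*$ is at most
\[
C_4\lambda/\rho\le\max\{R'\sqrt h,\ C_4R^s/\rho\}.
\]
Since $s>1$, we may also assume $C_4R_0^s/\rho\le h$. The new radius is then at most $R$, and the search can be repeated. Starting from $t'=\hat t$ and $R'=R$, after $\lceil2s\rceil$ searches the radius is at most
\[
\max\{Rh^s,C_4R^s/\rho\}=C_4R^s/\rho.
\]
Run this procedure with $R=R_0$, which brings the error below $h$. Run it again with $R=h$, which gives \eqref{eq:goal}. All radii and grid spacings are fixed in advance, and $1/\lambda\le h^{-s}$. There are $O(s)$ searches, each of depth $O(s)$ and size $Ch^{-d}$.

\medskip\noindent$\bullet$ {\bf Evaluating $g$.}
Apply Lemma~\ref{lem:lookup} at $\hat t$, with mesh $h'$, to the Taylor polynomials of $g\circ\Phi$ of degree $\lceil\alpha\rceil-1$ at the cube centers. Let $y_\Phi$ be the value of the resulting polynomial at $\hat t$. Then
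\[
|y_\Phi-g(v)|\le Ch'^\alpha+|g(\Phi(\hat t))-g(\Phi(t^*))|\le Ch'^\alpha+C(h^s/\rho)^a.
\]
This step has depth $O(\alpha+1)$ and size $Ch'^{-d}$. All coefficients in the three steps are bounded by $(hh')^{-C}$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\noindent$\bullet$ {\bf A family of admissible pairs.}
Write points of $\R^D$ as $(t,y)\in\R^d\times\R^{D-d}$, with the origin moved to the center of $[0,1]^D$. Fix a compact, connected $C^\infty$ hypersurface $\M_0\subset\R^{d+1}\subseteq\R^D$ of diameter at most $1/20$ that contains $[-b,b]^d\times\{0\}$ for some $b=b(d)>0$. The boundary of a smooth convex body with a flat face will do. Let $\tau_0$ be its reach, and fix the smooth charts of Lemma~\ref{lem:atlas}.

Let $w:\R^d\to\R^{D-d}$ be smooth with $\|w\|_{\cH^\beta}\le1/(4d)$. Put $\Theta(t,y)=(t,y+w(t))$ and $\M=\Theta(\M_0)$. The maps $\Theta$ and $\Theta^{-1}$ are $2$-Lipschitz, and $\nabla\Theta$ is $1$-Lipschitz. By Taylor's theorem and (F2), for $z,z'\in\M_0$,
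\[
\dist(\Theta z'-\Theta z,T_{\Theta z}\M)\le\Big(\frac1{\tau_0}+\frac12\Big)|z'-z|^2\le\Big(\frac4{\tau_0}+2\Big)|\Theta z'-\Theta z|^2.
\]
So $\tau_\M\ge\tau_1:=(8/\tau_0+4)^{-1}$. We have $\diam\M\le1/10$ and $|\Theta(0)|\le1/4$. By Lemma~\ref{lem:geom}(a), $\M(q)$ lies within $1/2$ of the origin, hence in the cube.

Let $g(t,y)=G(t)$, where $\|G\|_{\cH^\alpha}\le C(d,\alpha)$. Composing the charts of $\M_0$ with $\Theta$, and using the chain rule and the Lipschitz bounds on $\Theta^{\pm1}$, shows that $(\M,g)$ is admissible once $\Lambda\ge\Lambda_0(d,\alpha,\beta)$.

Fix a smooth function $\psi$ with compact support in $(-\frac12,\frac12)^d$ such that $\psi(t)=\ip t{e_1}$ for $|t|\le1/4$. For $h\le b$, choose $K\ge(b/h)^d$ cubes of side $h$ with disjoint interiors in $[-b,b]^d$, with centers $t_1,\dots,t_K$. For any $\varkappa>0$, $h'\le h$ and unit vectors $v_k$, scaling and disjointness of the supports give
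\begin{equation}\label{eq:bumps}
\Big\|\sum_kh'^\varkappa\psi\big((\cdot-t_k)/h'\big)v_k\Big\|_{\cH^\varkappa}\le C(d,\varkappa).
\end{equation}
In each family below, $X_0=((b,\dots,b),0)$ lies on every manifold and has the same label for every member. Multiplying $G$ by a number in $(0,1]$ reduces $\Delta$ to any smaller value.

\medskip\noindent$\bullet$ {\bf Varying the function.}
Take $w=0$, $h=b\epsilon^{1/\alpha}$ and $G=\sum_k\omega_kh^\alpha\psi((\cdot-t_k)/h)$. At $X_k=(t_k+he_1/4,0)$ the target equals $\omega_kb^\alpha\epsilon/4$. This is a family of the form required in (a), with $K\ge\epsilon^{-d/\alpha}$ points.

\medskip\noindent$\bullet$ {\bf Varying the manifold.}
Put $\gamma_0=\epsilon^{1/a}$. Let $p$ be an integer with $1\le p\le\min\{D-d,\gamma_0^{-2}\}$, and let $h=b(\gamma_0\sqrt p)^{1/s}\le b$. For unit vectors $v_k\in\R^{D-d}$ define
\[
w(t)=\mu h\sum_k\psi\big((t-t_k)/h\big)v_k,\qquad\mu=c_1h^s.
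\]
By \eqref{eq:bumps}, a suitable $c_1=c_1(d,\beta)\le1$ gives $\|w\|_{\cH^\beta}\le1/(4d)$. The manifold contains the flat patches
\[
\{(t,\ \mu\ip{t-t_k}{e_1}v_k):\ |t-t_k|<h/4\}.
\]
For a unit vector $u\in\R^{D-d}$, let $X=(t_k,q\tau_1u)$. The foot of the perpendicular from $X$ to the plane of the $k$th patch has first component
\[
t_k+\eta_1\ip u{v_k}e_1,\qquad\eta_1=\frac{q\tau_1\mu}{1+\mu^2}<\frac h4.
\]
So the foot lies in the patch. Its distance from $X$ is at most $|X-(t_k,0)|=q\tau_1$. Hence $X\in\M(q)$, and by (F1) the foot is $\pi_\M(X)$.

Put $\eta=\eta_1/\sqrt p$, so that $c\gamma_0\le\eta<h/4$. If $\alpha\ge1$, take $G=\psi$. If $\alpha<1$, take $G=\sum_k(4\eta)^\alpha\psi((\cdot-t_k)/(4\eta))$. In both cases $\|G\|_{\cH^\alpha}\le C(d,\alpha)$, and $G$ does not depend on the $v_k$. Moreover,
\begin{equation}\label{eq:tilt}
f(t_k,q\tau_1u)=G(t_k)+4^{a-1}\eta^a\sqrt p\,\ip u{v_k}\qquad\text{whenever }\sqrt p\,|\ip u{v_k}|\le1.
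\end{equation}

Choose $v_k=p^{-1/2}\sum_{i\le p}\omega_{k,i}e_i$ and $X_{k,i}=(t_k,q\tau_1e_i)$. By \eqref{eq:tilt}, $f_\omega(X_{k,i})=G(t_k)+4^{a-1}\eta^a\omega_{k,i}$, and $\eta^a\ge c\epsilon$. The number of points is
\[
pK\ge p^{1-d/(2s)}\gamma_0^{-d/s}.
\]
Take $p=1$ if $d\ge2s$, and $p=\min\{D-d,\lfloor\gamma_0^{-2}\rfloor\}$ otherwise. Since $D-d\ge D/(d+1)$ and $\gamma=\rho\gamma_0$, the number of points is at least $c$ times the second term of \eqref{eq:C}. The larger of the two families proves (a).

For (b), take $p=1$, and let each $v_k$ range over a $\frac12$-separated subset of the unit sphere of $\R^{D-d}$ with at least $e^{cD}$ elements. If $v_k\ne v_k'$, apply \eqref{eq:tilt} with $u=(v_k-v_k')/|v_k-v_k'|$. The two targets differ by at least $c\epsilon$ at a point of both tubes. This gives $\exp(cD\epsilon^{-d/(as)})$ targets. The family with $w=0$ gives at least $2^{\epsilon^{-d/\alpha}}$ targets, and the larger family proves (b). \qed

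\section{Other Useful Lemmas}

\begin{lemma}\label{lem:geom}
Suppose $\tau_\M\ge1/\Lambda$. Let $x\in\M(q)$, $v=\pi_\M(x)$ and $z\in\M$.
\begin{itemize}
\item[(a)] $\tau(z)\le\frac32\diam\M$ and $|x-z|\le\frac52\diam\M$.
\item[(b)] If $|x-z|\le\tau(z)$, then $|z-v|\le(2/\rho)|\Pi_z(x-z)|$.
\item[(c)] If $|z-v|\le\rho/(4\Lambda)$, then $|x-z|^2\le\tau(z)^2-\rho/(2\Lambda^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1), $|z+u-z'|^2\ge|u|^2$ for $z'\in\M$ and every normal vector $u$ at $z$ with $|u|<\tau(z)$. Expanding and rescaling $u$ gives, for every normal vector $u$ at $z$,
\begin{equation}\label{eq:fed}
2\ip u{z'-z}\le\frac{|u|}{\tau(z)}|z'-z|^2.
\end{equation}

(a) If $z_1,z_2$ realize the diameter, then $z_2-z_1$ is normal at $z_1$, and \eqref{eq:fed} gives $\tau(z_1)\le\frac12\diam\M$. Now use that $\tau$ is $1$-Lipschitz and that $|x-v|\le\tau(v)$.

(b) Let $u=x-z-\Pi_z(x-z)$, so that $|u|\le\tau(z)$. By \eqref{eq:fed},
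\[
\ip{x-v}{z-v}\le\tfrac q2|z-v|^2,\qquad\ip{-u}{z-v}\le\tfrac12|z-v|^2.
\]
Add these and use $x-v-u=z-v+\Pi_z(x-z)$. This gives $\frac\rho2|z-v|^2\le|\Pi_z(x-z)|\,|z-v|$.

(c) We have $|x-z|\le q\tau(v)+|z-v|\le\tau(z)-\rho/\Lambda+2|z-v|\le\tau(z)-\rho/(2\Lambda)$. Multiply this by the inequality $|x-z|\le\tau(z)$ and use $\tau(z)\ge1/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:atlas}
Let $\M$ be of class $C^2$ with reach $\tau>0$. Suppose that $|g|\le R$, and that $g$ is $\alpha$-H\"older with constant $L$ for the geodesic distance, where $\alpha\le1$. Then there are charts as in Assumptions~\ref{as:M} and \ref{as:f}, with $\beta=2$ and $\Lambda$ depending only on $d,\tau,{\rm Vol}(\M),L,R$. If $\M$ is $C^\infty$, so are the charts.
\end{lemma}

\begin{proof}
\citet{BLW19} prove that the largest principal angle $\varphi$ between $T_v\M$ and $T_{v'}\M$ satisfies $\sin(\varphi/2)\le|v-v'|/(2\tau)$. Hence $\|\Pi_v-\Pi_{v'}\|=\sin\varphi\le|v-v'|/\tau$.

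Fix $z\in\M$, identify $T_z\M$ with $\R^d$, and put $\varpi(v)=\Pi_z(v-z)$. Let $v,v'\in\M$ be within $\tau/4$ of $z$. By (F2), the component of $v'-v$ normal to $T_z\M$ has length at most $(\frac14+\frac14)|v'-v|$. So $|\varpi(v)-\varpi(v')|\ge|v-v'|/2$, and $\varpi$ is an injective local diffeomorphism on $\M\cap B(z,\tau/4)$. Its image contains $0$ and is open. The image is also relatively closed in $B(0,\tau/8)$, by compactness and $|v-z|\le2|\varpi(v)|$. Thus $\varpi$ has a $2$-Lipschitz inverse $\Psi$ on $B(0,\tau/8)$, which is as smooth as $\M$.

Let $v=\Psi(t)$ and $v'=\Psi(t')$. For a unit vector $e$, put $y=\nabla\Psi(t)e$ and $y'=\nabla\Psi(t')e$. Then $\Pi_z(y-y')=0$, so
\[
y-y'=(\Pi_v-\Pi_z)(y-y')+(\Pi_v-\Pi_{v'})y'.
\]
This gives $\frac34|y-y'|\le4|t-t'|/\tau$, so $\nabla\Psi$ is Lipschitz.

Put $r_0=\tau/(32\sqrt d)$ and $\Phi(t)=\Psi(r_0t)$ on $I$. Condition (i) holds, since $|\Phi(t)-\Phi(t')|\ge r_0|t-t'|$. A point $v\in\M$ within $r_0$ of $\Phi([-1,1]^d)$ lies in $B(z,\tau/4)$ and has $\|\varpi(v)\|_\infty\le2r_0$. It therefore lies in $\Phi(I)$, which is (ii). In the same way, $\Phi([-1,1]^d)$ contains all points of $\M$ within $r_0$ of $z$.

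Let $z$ range over a maximal $r_0$-separated subset of $\M$. The resulting sets $\Phi([-1,1]^d)$ cover $\M$. The sets $\Psi(B(0,r_0/4))$ are disjoint and have volume at least $c(d)r_0^d$, which bounds the number of charts. Finally, the geodesic distance from $\Phi(t)$ to $\Phi(t')$ is at most $2r_0|t-t'|$, so $\|g\circ\Phi\|_{\cH^\alpha}\le R+L\max\{1,2r_0\}$.
\end{proof}

The last lemma is the usual parameter count; compare \citet[Lemma 2]{HL24}.

\begin{lemma}\label{lem:cover}
For every $U$ and $\delta\in(0,1]$, the class $\cT_U(m)$ contains a $\delta$-net $\mathcal N$ for the uniform norm on $[0,1]^D$ with $\ln\#\mathcal N\le Cm\ln(Dm/\delta)$.
\end{lemma}

\begin{proof}
There are at most $Cm$ weights, and the embedded entries are at most $\sqrt D$. Suppose that the input entries and the weights of a block are bounded by $X\ge2$. A block is a composition of a bounded number of matrix products, sums of at most $m+1$ terms, ReLUs and softmaxes. Softmax is $2$-Lipschitz in the maximum norm. So the output entries of the block, and its Lipschitz constant jointly in the input and the weights, are at most $(mX)^{O(1)}$.

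Iterating over the $L_*$ blocks shows that $T(x)$ is $(Dm)^C$-Lipschitz in the weights, uniformly over $x\in[0,1]^D$. Divide the cube of allowed weights into cubes of side at most $\delta(Dm)^{-C}$. Choose one member of $\cT_U(m)$ from each small cube that contains one. These members form the required net.
\end{proof}

\end{document}
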